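# Grazing forces resonance locking in low-thrust hybrid minimal time problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimal time problem for a low-thrust system with one fast angle, whose engine is off in a periodically moving shadow. The convergence theory of Haberkorn and Trélat for such hybrid problems excludes grazing contacts. We show that these contacts determine the shape of optimal trajectories as the thrust tends to zero. We assume rank and convexity conditions, and that the free motion has grazing contacts with the shadow, all quadratic and from outside. Then every limit of optimal trajectories is a finite concatenation of arcs of two kinds. On the first kind, it is a minimizer of the averaged system and the orbital frequency is strictly monotone. On the second, the frequency is locked at a rational value and the motion is faster than averaging allows. Among all transfers in a compact set with duration bounded below, only finitely many rational values occur. For a fixed regularization with profile $s^a$, we find a critical order $a=7/6$, which concerns averaged extremals without switching whose frequency is stationary at an irrational value. Below it, they are never asymptotically optimal. Above it, short arcs are, provided the turning point is nondegenerate and its value lies in a set of full measure. We check the assumptions for the three-dimensional, constant mass orbit transfer with eclipses near the geostationary orbit.

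**Key words.** optimal control, hybrid control, regularization, averaging, resonance, orbit transfer with eclipse

**AMS subject classifications.** 49J15, 34A38, 34C29, 70M20

## 1. Introduction and main results

### 1.1. Low-thrust hybrid optimal control

Let $n\ge2$, let $X$ be a connected open subset of $\{x\in\mathbb R^n\mid x_1>0\}$, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For small $\eta>0$, we study on $X\times\mathbb T^2$ the system

$$
\dot x=\eta\, b(x,\varphi)A(x,\varphi_1)u,\qquad
\dot\varphi_1=x_1+\eta\, b(x,\varphi)A_0(x,\varphi_1)u,\qquad
\dot\varphi_2=1. \tag{1.1}
$$

The control $u$ is measurable with values in a Euclidean unit ball, and the matrices $A$ and $A_0$ are smooth. The slow variable $x$ describes an orbit, $x_1$ is its frequency, and $\varphi_1$ is the position on it. The angle $\varphi_2$ is the phase of the *shadow* $\{\Phi<0\}$, where $\Phi(x,\varphi)$ is smooth and $\partial_\varphi\Phi\neq0$ on $\{\Phi=0\}$. In the hybrid system,
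$$b=b_0:=\mathbf 1_{\{\Phi\ge0\}}.$$

Durations are measured in the slow time $s=\eta t$, and a prime on a curve denotes $d/ds$. Let $d_\eta(x,y)$ be the infimum of the durations of trajectories from $\{x\}\times\mathbb T^2$ to $\{y\}\times\mathbb T^2$.

Haberkorn and Trélat [8] study the convergence of smooth regularizations of hybrid problems, with the eclipse problem as their application. They work at fixed thrust and assume that all crossings are transverse. Their computations then use two continuations, one in the thrust and one in the regularization parameter. This raises the question of what optimal transfers look like when both parameters are small. The number of crossings is then unbounded, and tangential contacts can no longer be ignored: on an inclined orbit, they mark the beginning and the end of each eclipse season.

The customary answer is averaging; see [7] and, for the singularities caused by short eclipses, [12]. Set
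$$
h(x,\varphi_1,p)=|A(x,\varphi_1)^\top p|,\qquad
\bar H(x,p)=\frac1{4\pi^2}\int_{\mathbb T^2}b\,h\,d\varphi .
$$
Under our assumptions $\bar H(x,\cdot)$ is a norm. Let $L(x,\cdot)$ be the dual norm. The *averaged system* is $L(x,x')\le1$, and $\bar d$ denotes its minimal time function.

With a single frequency and smooth data, averaging was justified by Bombrun and Pomet [3]. System (1.1) has two frequencies, and it is resonant when $x_1$ is rational. For differential equations, capture into resonance affects few initial data [13], although it can be used for control [14]. The passage of time-optimal extremals through resonances was studied numerically in [5]. We prove here that, in the presence of grazing, optimal trajectories cannot reverse the variation of their frequency without being captured.

Section 1.2 introduces the regularizations and section 1.3 states the results. They are proved in section 2 and applied to orbit transfer in section 3.

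### 1.2. Regularization procedure

Following [6, 8], we let the thrust fade out in a layer inside the shadow. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\varepsilon>0$, the regularized system is (1.1) with
$$b=b_\varepsilon:=1-\chi(-\Phi/\varepsilon).$$

**Definition 1.1.** The regularization has *order* $a>0$ if $\chi$ is smooth on $(0,\infty)$ and $\chi(s)=s^a$ for small $s>0$.

**Definition 1.2.** A curve $\gamma:[0,T]\to X$ is an *optimal limit* if there are parameters $\eta_j\to0$ and $\varepsilon_j\to0$, with $\varepsilon_j\ge0$, and corresponding trajectories such that:

- their durations tend to $T$ and their slow parts converge uniformly to $\gamma$;
- up to an error tending to $0$, each has minimal duration among the trajectories with the same endpoints in $X\times\mathbb T^2$.

The choice $\varepsilon_j=0$ is allowed, and no relation between $\varepsilon_j$ and $\eta_j$ is imposed. The definition covers minimal time problems with arbitrary endpoint conditions, as well as subarcs of their solutions.

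### 1.3. Main results

Let $\mathcal D=x_1\partial_{\varphi_1}+\partial_{\varphi_2}$ be the derivative along the free motion. A *grazing point* is a point where $\Phi=\mathcal D\Phi=0$. Our assumptions are the following.

**(H₁)** The columns of $A$ and $\partial_{\varphi_1}A$ span $\mathbb R^n$ at every point.

**(H₂)** The shadow-free average $H_0(x,p)=\frac1{2\pi}\int_{\mathbb T}h\,d\varphi_1$ satisfies
$$H_0(x,\tilde p)-\langle\tilde p,\partial_pH_0(x,p)\rangle\ge c\,|p\wedge\tilde p|^2$$
for all Euclidean unit vectors $p,\tilde p$, with $c>0$ locally uniform in $x$.

**(H₃)** For every $(x,\varphi)$ there is $j\in\mathbb Z$ such that $\Phi(x,\varphi_1,\varphi_2+2\pi j/x_1)>0$.

**(H₄)** At every grazing point, $\mathcal D^2\Phi>0$. For every $x$, the columns of the matrices $A(x,\varphi_1)$, taken over all grazing points $(x,\varphi)$, span $\mathbb R^n$.

The derivative in (H₂) exists by (H₁). Assumption (H₃) says that no point of an orbit is eclipsed at every revolution. Assumption (H₄) requires in particular that grazing points exist.

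**Theorem 1.3.** *Assume* (H₁)–(H₄). *For every compact set $K\subset X$ and every $T_0>0$, there are an integer $N$ and $c>0$ with the following property. Every optimal limit $\gamma:[0,T]\to K$ with $T\ge T_0$ is a concatenation of at most $N$ arcs of positive duration, each of one of two kinds:*

- *a **transverse arc**, on which $\gamma$ is a $C^1$ time-minimal trajectory of the averaged system and $|\gamma_1'|\ge c$;*
- *a **locked arc**, on which $\gamma_1$ is a constant rational number with denominator at most $N$, and $L(\gamma,\gamma')\ge1+c$ almost everywhere.*

*No two transverse arcs are adjacent. In particular, all interior local extrema of $\gamma_1$ are attained on locked arcs, and their values lie in a finite set depending only on $K$ and $T_0$.*

**Corollary 1.4.** *Assume* (H₁)–(H₄). *Let $\bar\gamma$ be a time-minimal trajectory of the averaged system in $X$, joining $x$ to $y\ne x$. Unless $\bar\gamma$ is $C^1$ with $\bar\gamma_1'$ nowhere zero, we have*
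$$\limsup_{\eta\to0}d_\eta(x,y)<\bar d(x,y).$$
*This inequality then holds for all nearby endpoints as well. In particular, it holds if $x_1=y_1$.*

We next fix $\varepsilon>0$ before letting $\eta$ tend to $0$. We write $\bar H^\varepsilon$ and $d^\varepsilon_\eta$ for the objects built from $b_\varepsilon$. Let $(x_*,p_*)$ satisfy
$$
\bar H^\varepsilon(x_*,p_*)=1,\qquad \partial_{p_1}\bar H^\varepsilon(x_*,p_*)=0,\qquad A(x_*,\varphi_1)^\top p_*\ne0\quad\text{for all }\varphi_1. \tag{1.2}
$$
The last condition excludes switchings and makes $\bar H^\varepsilon$ smooth near $(x_*,p_*)$. Let $(\bar\gamma,\bar p)$ be the Hamiltonian trajectory of $\bar H^\varepsilon$ passing through this point at time $0$. Then $\bar\gamma_1'(0)=0$.

An irrational number $\rho$ has *exponent* $2$ if, for each $\mu>2$, only finitely many fractions satisfy $|\rho-P/q|\le q^{-\mu}$. Almost every real number has this property [11].

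**Theorem 1.5.** *Assume* (H₁)–(H₄) *and* (1.2)*, for a regularization of order $a$. Assume that $\rho=\bar\gamma_1(0)$ is irrational.*

1. *If $a<7/6$, then for every small $\tau>0$,*
$$\limsup_{\eta\to0}d^\varepsilon_\eta(\bar\gamma(-\tau),\bar\gamma(\tau))<2\tau .$$
2. *If $a>7/6$, $\bar\gamma_1''(0)\neq0$, and $\rho$ has exponent $2$, then for every small $\tau>0$,*
$$\lim_{\eta\to0}d^\varepsilon_\eta(\bar\gamma(-\tau),\bar\gamma(\tau))=2\tau ,$$
*and the slow parts of asymptotically optimal trajectories converge uniformly to this arc of $\bar\gamma$.*

*Remark 1.6.* The mechanism is arithmetic. Grazing makes a resonance of denominator $q$ faster than the average by an amount of order $q^{-3/2}$, or $q^{-3/2-a}$ after regularization with $a<3/2$. On the other hand, every irrational number lies within $q^{-2}$ of infinitely many resonances. This competition recalls the destruction of invariant curves of twist maps of low regularity [9] and Aubry's devil's staircase [1]. We use no result from these theories.

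*Remark 1.7.* In the limit, the resonances act as the strata of a regional control problem [2, 4], and they are dense. In [2], local finiteness of the number of switchings is an assumption, even for one interface. Here it is a conclusion.

*Remark 1.8.* For a simple example, take $n=2$, $A=x_1\mathrm{Id}$, $A_0=0$, and a small fixed disc of $\mathbb T^2$ as shadow. Then (H₁)–(H₄) hold, and the averaged metric is hyperbolic. Its geodesic half-circles satisfy (1.2) and $\bar\gamma_1''\ne0$ at their tops. By Corollary 1.4, no arc containing a top gives the limiting minimal time of the hybrid system.

*Remark 1.9.* The constants in Theorem 1.3 come from compactness and are not explicit. We do not treat the case $a=7/6$, nor do we claim the finite structure of Theorem 1.3 at fixed $\varepsilon>0$.

## 2. Proof of the main results

We first estimate from both sides the speed available on each resonance. Comparison curves then give the structure of an optimal limit near a rational frequency. The main difficulty is to exclude a cascade of locked arcs accumulating at an irrational frequency. We show that such a cascade would obey an exact scaling law, and that it could then be shortened by rearranging its pieces.

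### 2.1. Preliminaries

We work in a fixed compact neighborhood of $K$. Covectors range over a compact subset of $\mathbb R^n\setminus\{0\}$. Positive constants $c,C$ may change from line to line. A statement containing $\theta$ holds for every $\theta\in(0,1)$, with constants depending on $\theta$. We write $e_1$ for the first basis vector and call $v$ *horizontal* if $v_1=0$. Until section 2.3, all averages are formed with $b_0$.

#### 2.1.1. Averaged norms

For a rational number $r=P/q>0$ in lowest terms, set
$$g_r=q^{-3/2},\qquad \psi=q\varphi_1-P\varphi_2\in\mathbb T.$$
When $x_1=r$, the level curves of $\psi$ are the orbits of the free motion. Let $H_r(x,\psi,p)$ be the mean of $bh$ on such a curve, and let $V_r(x,\psi)$ be the convex set with this support function. By (H₄), the zeros of $\Phi$ on each orbit are isolated. Hence $H_r$ is continuous, by dominated convergence.

For $v\ne0$, let $p(x,v)$ be defined by $\bar H(x,p)=1$ and $\langle p,v\rangle=L(x,v)$.

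**Lemma 2.1.** *The functions $\bar H$ and $L$ are $C^{1,\theta}$ on $X\times(\mathbb R^n\setminus\{0\})$. The covector $p(x,v)=\partial_vL(x,v)$ is locally Lipschitz in $v$, uniformly in $x$. If $L(x,v)=L(x,\tilde v)=\bar H(x,\tilde p)=1$ and $p=p(x,v)$, then*
$$
c|v-\tilde v|^{2/\theta}\le1-\langle p,\tilde v\rangle\le C|v-\tilde v|^2,\qquad
\langle\tilde p,v\rangle\le1-c|\tilde p-p|^2. \tag{2.1}
$$
*Each $H_r(x,\psi,\cdot)$ is a norm, differentiable away from $0$ and strictly convex on lines not passing through $0$.*

*Proof.* Put $z=A^\top p$ and $\hat z=z/|z|$. By (H₁), the circle splits into a bounded number of arcs, on each of which either $|z|\ge c$ or one component of $\partial_{\varphi_1}z$ stays away from zero. Thus the set $\{|z|\le t\}$ has measure at most $Ct$.

A change of size $\delta$ in $(x,p)$ changes $\hat z$ by at most $C\min(1,\delta/|z|)$, hence by at most $C\delta^\theta$ in $L^1$. It changes $b$ by at most $C\delta$ in $L^1$. The first derivatives of $\bar H$ consist of integrals of $b\hat z$ against smooth functions and of an integral of $h\,\partial_x\Phi/|\partial_\varphi\Phi|$ over $\{\Phi=0\}$. The latter is Lipschitz in $(x,p)$. Therefore $\bar H$ is $C^{1,\theta}$. The differentiability of $H_r$ in $p$ follows because $z\neq0$ almost everywhere.

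Both $\bar H$ and $H_r$ are integrals of $h$ in $\varphi_1$ against a weight. By (H₃), the weight is at least $c$ for $\bar H$ and at least $1/P$ for $H_r$. The left-hand side of (H₂) is the mean of the nonnegative function $|\tilde z|-\langle\tilde z,\hat z\rangle$, where $\tilde z=A^\top\tilde p$. So (H₂) also holds for $\bar H$ and for each $H_r$.

It follows that $\bar H^2/2$ is strongly convex in $p$ and is $C^{1,\theta}$. Its Legendre transform is $L^2/2$. The gradient of $L^2/2$ in $v$ is thus Lipschitz in $v$ and $\theta$-Hölder in $x$, and $\partial_xL^2=-\partial_x\bar H^2$ at corresponding points. Moreover, $L^2/2$ is uniformly convex with exponent $1+1/\theta\le2/\theta$. These facts give the remaining assertions. ∎

#### 2.1.2. The contribution of grazing points

For $x_1=r$, set
$$E_r=H_r-\bar H,\qquad G_r(x,p)=\max_\psi E_r(x,\psi,p).$$
The exponent in the next lemma is that of the Fourier transform of a convex planar region [10].

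**Lemma 2.2.** *With constants independent of $r$, we have $|E_r|\le Cg_r$ and $G_r\ge cg_r$. If $x_1=\tilde x_1=r$, then*
$$
|E_r(x,\psi,p)-E_r(\tilde x,\psi,\tilde p)|\le Cg_r\big((q|x-\tilde x|)^{1/2}+|p-\tilde p|+q^{-1/4}\big). \tag{2.2}
$$

*Proof.* The function $E_r$ has mean zero in $\psi$. Since $h$ does not depend on $\varphi_2$, Green's formula gives its Fourier coefficients, for $j\ge1$, as
$$
\hat E_j=-\frac1{4\pi^2}\int_{\Phi<0}h\,e^{-ij\psi}d\varphi
=\frac1{4\pi^2ijP}\oint_{\Phi=0}h\,e^{-i\lambda(\varphi_1-r\varphi_2)}d\varphi_1,\qquad\lambda=jq.
$$
The critical points of the phase are the grazing points $\varphi^\nu(x)$. By (H₄) they are nondegenerate, so they are finite in number and depend smoothly on $x$.

The amplitude is uniformly Lipschitz. Away from the critical points, one integration by parts bounds the line integral by $C/\lambda$. Near $\varphi^\nu$, replace $h$ by its value $h_\nu(x,p)$ at that point. The resulting error is $O(1/\lambda)$ within distance $\lambda^{-1/2}$ of the point. Outside that range it is $O(\lambda^{-1}\log(2+\lambda))$, again by integration by parts. Stationary phase now gives
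$$
\hat E_j=(jq)^{-3/2}\sum_\nu c_\nu(x)h_\nu(x,p)\,e^{-ij\psi_\nu+i\sigma_\nu\pi/4}+O\big((jq)^{-7/4}\big). \tag{2.3}
$$
Here $c_\nu>0$ is smooth and $\psi_\nu$ is the value of $\psi$ at $\varphi^\nu(x)$. The sign $\sigma_\nu$ is $+1$ if $\varphi_1-r\varphi_2$ has a local minimum there on the closed shadow, and $-1$ if it has a local maximum. By (H₄), these are the only cases.

Summing (2.3) gives $|E_r|\le Cg_r$. It also gives (2.2), because $\psi_\nu$ is $Cq$-Lipschitz in $x$ and $\sum_j j^{-3/2}\min(1,j\delta)\le C\delta^{1/2}$.

By (H₄), $\sum_\nu c_\nu h_\nu\ge c$. Fix a large integer $J_0$. By the pigeonhole principle, there is a positive multiple $j$ of $J_0$, bounded independently of $r$ and $x$, such that every $j\psi_\nu$ is within $\pi/8$ of $2\pi\mathbb Z$. For this $j$, (2.3) yields $\operatorname{Re}\hat E_j\ge cg_r$. Finally, $G_r-E_r$ is nonnegative and has mean $G_r$, so $G_r\ge|\hat E_j|$. ∎

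#### 2.1.3. Passing to the low-thrust limit

**Lemma 2.3.** *For small $\eta$ and any $\varepsilon\ge0$, any state $(x,\varphi)$ can be steered to any state $(y,\tilde\varphi)$ in slow time at most $C(|x-y|+\sqrt\eta)$.*

*Proof.* By (H₁), (H₃), recurrence of the free motion and compactness, there are $S\in2\pi\mathbb N$ and a smooth function $\beta\ge0$ supported in $\{\Phi>0\}$ such that $\int_0^S\beta AA^\top dt\ge c\,\mathrm{Id}$ along every free motion.

Apply the feedback $u=\beta A^\top\xi$, with a small constant vector $\xi$, during physical time $S$. The closed-loop system is smooth. By the inverse function theorem, for $|w|\le c$ we can choose $\xi$, continuously in $w$ and in the initial state, so that the displacement of $x$ is exactly $\eta w$. During such a step, $\varphi_1$ increases by $Sx_1+O(\eta)$ and $\varphi_2$ returns to its value.

Repeating these steps, we reach $y$ in slow time $C(|x-y|+\eta)$. Coasting then adjusts $\varphi_2$. Next make $k$ steps with $w=\lambda e_1$ and $k$ steps with $w=-\lambda e_1$. We return to $y$, and $\varphi_1$ has increased by
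$$2kSy_1+S\eta\lambda k^2+O(k\eta).$$
If $k$ is about a large constant times $\eta^{-1/2}$, this continuous function of $\lambda\in[-c,c]$ covers an interval of length $2\pi$. ∎

By this lemma and the Arzelà–Ascoli argument, every sequence $(\eta_j,\varepsilon_j)\to0$ has a subsequence along which the minimal time functions converge locally uniformly. Any limit $d$ is locally Lipschitz, satisfies the triangle inequality, and is unaffected by prescribing the endpoint phases.

Let $\gamma$ be an optimal limit and let $d$ be extracted from its defining sequence. Then $d(\gamma(s),\gamma(t))\le t-s$, with equality for $(s,t)=(0,T)$. Hence
$$d(\gamma(s),\gamma(t))=t-s\qquad(0\le s\le t\le T). \tag{2.4}$$
None of the constants below depends on the choice of $d$.

**Lemma 2.4.** *Fix $x\in X$ and $\delta>0$. There is $S>0$ such that the following holds for all small $\eta,\varepsilon$ and all initial states whose slow part is close enough to $x$. The set of mean slow velocities achievable over the slow time $S\eta$ is within Hausdorff distance $\delta$ of*

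- *the set $\{L(x,\cdot)\le1\}$, if $x_1$ is irrational;*
- *the set $V_r(x,\psi(0))$, if $x_1=r$ is rational.*

*Proof.* Choose smooth functions $0\le b^-\le b^+\le1$ on $\mathbb T^2$, with $b^-$ supported in $\{\Phi(x,\cdot)>0\}$ and $1-b^+$ supported in $\{\Phi(x,\cdot)<0\}$. By Dini's theorem, we can make the mean of $b^+-b^-$ uniformly small on all orbit closures of the free motion at $x$. Near $x$ and for small $\varepsilon$, we have $b^-\le b_\varepsilon\le b^+$.

Along the free motion at $x$, the means $S^{-1}\int_0^Sb^-Au\,dt$ form a compact convex set with support function $S^{-1}\int_0^Sb^-h\,dt$. By uniform equidistribution of linear flows, this set is close to the one in the statement when $S$ is large.

For this fixed $S$, the true phases stay close to the free ones. Hence every achievable mean velocity is close to this set. Conversely, each point of the set is approximately achieved by the control $ub^-/b_\varepsilon$, taken to be $0$ where $b^-=0$. With this control the differential equation is smooth in the state. ∎

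Apply the lemma on consecutive windows. At every differentiability time of a uniform limit $\gamma$ of trajectories, and for every $p$, we obtain
$$
\langle p,\gamma'\rangle\le
\begin{cases}\bar H(\gamma,p)&\text{if }\gamma_1\notin\mathbb Q,\\
\bar H(\gamma,p)+G_r(\gamma,p)&\text{if }\gamma_1=r.\end{cases} \tag{2.5}
$$

We now construct fast trajectories, using the classical pendulum scaling near a resonance [13]. Set
$$L_d(x,v)=\limsup_{\sigma\downarrow0}d(x,x+\sigma v)/\sigma.$$
If $x_1=r$, a *periodic motion at $x$* is a pair $(\Psi,v)$ of functions with a common period, where $\Psi\in C^2(\mathbb R,\mathbb T)$, $v$ is continuous, and
$$\ddot\Psi=qv_1,\qquad v\in V_r(x,\Psi).$$

**Lemma 2.5.** *We have $L_d\le L$. If $\bar v$ is the mean of $v$ along a periodic motion at $x$, then $L_d(x,\bar v)\le1$.*

*Proof.* Suppose that $x_1$ is irrational and $L(x,v)=1$. Realize $v$ up to $\delta$ on consecutive windows during a short time $\sigma$, and correct the endpoint by Lemma 2.3. This gives $L_d(x,v)\le1+C\delta$. By integration, $d$ is at most the $L$-length along every nonhorizontal segment. By continuity the same holds for all segments, so $L_d\le L$ everywhere.

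Now let $(\Psi,v)$ be a periodic motion. For $\lambda<1$, the pair $(\Psi(\lambda\,\cdot),\lambda^2v(\lambda\,\cdot))$ is also one. Since $L_d$ is homogeneous in $v$, we may therefore assume that, for some $\delta_0>0$, the set $V_r(x,\psi)$ contains the ball of center $v(\tau)$ and radius $\delta_0$ whenever $|\psi-\Psi(\tau)|\le\delta_0$.

Along a trajectory, set $\tau=s/\sqrt\eta$ and $y=q(x_1(s)-r)/\sqrt\eta$. Then
$$\frac{d\psi}{d\tau}=y+O(\sqrt\eta),\qquad \frac{dy}{d\tau}=qx_1'.$$
By Lemma 2.3 we may start from $(\psi,y)=(\Psi(0),\dot\Psi(0))$. Choose $\delta\ll\delta_1\ll\delta_0$.

Suppose that the error $(\psi-\Psi,\,y-\dot\Psi)$ has size at most $\delta_1$ at the start of a period. Let $\xi$ be the cubic polynomial having this error as initial value and derivative, with $\xi=\dot\xi=0$ at the end of the period. On each window, use Lemma 2.4 to realize the current value of $v+\ddot\xi e_1/q$ up to $\delta$, and coast on the last incomplete window. This is possible as long as $|\psi-\Psi|\le\delta_0$.

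The windows have $\tau$-length $S\sqrt\eta$. Two integrations therefore give
$$|\psi-\Psi-\xi|+|y-\dot\Psi-\dot\xi|\le C\delta+o(1)\qquad(\eta\to0).$$
Thus the construction lasts for the whole period and ends with an error below $\delta_1$. It can be repeated as long as the slow variable remains near $x$. The mean velocity over each period is $\bar v+O(\delta_1)$. A final use of Lemma 2.3 gives $L_d(x,\bar v)\le1+C\delta_1$, and $\delta_1$ is arbitrarily small. ∎

**Proposition 2.6.** *For $x_1=r$ and horizontal $v\neq0$, we have $L_d(x,v)\le(1-\Gamma(x,v))L(x,v)$, where*
$$\Gamma(x,v)=\max\big(cg_r,\ G_r(x,p(x,v))-Cq^{-7/4}\big).$$

*Proof.* Normalize $L(x,v)=1$ and set $p=p(x,v)$.

*Large denominators.* Choose $\psi$ with $E_r(x,\psi,p)=G_r(x,p)$. Put $\lambda=1+G_r(x,p)-C_1q^{-7/4}$, which is at least $1$ for large $q$. If $\bar H(x,\tilde p)=1$, then (2.1) and (2.2) give
$$
H_r(x,\psi,\tilde p)-\lambda\langle\tilde p,v\rangle\ge(C_1-C)q^{-7/4}-Cg_r|\tilde p-p|+c|\tilde p-p|^2\ge0
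$$
for a suitable $C_1$. Hence $\lambda v\in V_r(x,\psi)$, and the constant pair $(\psi,\lambda v)$ is a periodic motion. Therefore $L_d(x,v)\le1/\lambda$. Together with $G_r\ge cg_r$, this proves the assertion for large $q$.

*The remaining denominators.* Only finitely many $r$ remain, so it suffices to prove $L_d(x,v)\le1-c$ for each of them. We claim that some periodic motion satisfies $\langle p,\bar v\rangle>1$. Suppose that none does.

The function $v^0(\psi)=\partial_pH_r(x,\psi,p)$ is continuous and has mean $v$. Hence $qv^0_1=-dU/d\psi$ for some $U\in C^1(\mathbb T)$. Fix $f\in C^1(\mathbb T)$ and set $U_\delta=U-\delta f$.

Since $\langle p,v\rangle=1$ and $v_1=0$, the covector $p$ is not parallel to $e_1$. So $\mu\mapsto\partial_{p_1}H_r(x,\psi,p+\mu e_1)$ is strictly increasing. For small $\delta$ there is thus a continuous function $\mu_\delta(\psi)$, tending uniformly to $0$, such that
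$$v^\delta=\partial_pH_r(x,\psi,p+\mu_\delta e_1)\qquad\text{satisfies}\qquad qv^\delta_1=-dU_\delta/d\psi.$$
The maximizing properties of $v^0$ and $v^\delta$ give $0\le\langle p,v^0-v^\delta\rangle\le\mu_\delta(v^\delta_1-v^0_1)$. Hence, uniformly in $\psi$,
$$F_\delta:=\langle p,v^\delta\rangle-1=F_0+o(\delta),\qquad F_0=E_r(x,\cdot,p).$$

By Sard's theorem in dimension one, almost every level $\dot\Psi^2/2+U_\delta(\Psi)=k$ is a finite union of periodic motions with velocity $v^\delta(\Psi)$. Our supposition thus gives
$$I_\delta(k):=\int_{\{U_\delta<k\}}\frac{F_\delta\,d\psi}{\sqrt{k-U_\delta}}\le0\qquad\text{for almost every }k.$$
Fix $k_0>\max U$. For small $\delta$, Fubini's theorem gives
$$
\int_{-\infty}^{k_0}\frac{I_\delta(k)\,dk}{\sqrt{k_0-k}}=\pi\int_{\mathbb T}F_\delta,\qquad
\int_{-\infty}^{k_0}\sqrt{k_0-k}\;I_\delta(k)\,dk=\frac\pi2\int_{\mathbb T}F_\delta\,(k_0-U_\delta).
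$$
Since $F_0$ has mean zero, the first identity forces $I_0=0$ almost everywhere below $k_0$. The second then gives $\int F_0(k_0-U)=0$, and next
$$0\ge\int F_\delta\,(k_0-U_\delta)=\delta\int F_0f+o(\delta).$$
As $f$ is arbitrary, $F_0=0$. This contradicts $G_r>0$ and proves the claim.

After a slight rescaling as in Lemma 2.5, the periodic motion obtained is also one at every nearby point $\tilde x$ of the resonance. For $t>0$, the triangle inequality gives
$$L_d(\tilde x,\tilde v)\le t+L(\tilde x,\tilde v-t\bar v).$$
At $(x,v)$ the right-hand side equals $1-t(\langle p,\bar v\rangle-1)+O(t^2)$, which is less than $1$ for small $t$. Continuity and compactness complete the proof. ∎

We set $\Gamma=0$ at all other pairs $(x,v)$.

### 2.2. Proof of Theorem 1.3

Let $\gamma$ be an optimal limit in $K$ and write $R=\gamma_1$. Recall that $R'=0$ almost everywhere on $\{R\in\mathbb Q\}$. By (2.4), (2.5) and Proposition 2.6, we have almost everywhere
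$$
\begin{aligned}
&L(\gamma,\gamma')=1&&\text{if }R\notin\mathbb Q,\\
&1+cg_r\le L(\gamma,\gamma')\le1+G_r(\gamma,p(\gamma,\gamma'))&&\text{if }R=r .
\end{aligned}\tag{2.6}
$$

Let $I$ be a short closed interval of length $\ell$. A *competitor* is a Lipschitz curve $\zeta$ on $I$, with speed at most $C$ and the same endpoints as $\gamma|_I$. Integrating the bounds on $L_d$ gives
$$\ell\le\int_I(1-\Gamma(\zeta,\zeta'))\,L(\zeta,\zeta')\,ds. \tag{2.7}$$
The local analysis below uses only (2.6) and (2.7). Both are invariant under time reversal, since $h$ is even in $p$.

We say that $r$ is *used* on $I$ if $\{s\in I\mid R(s)=r\}$ has positive measure. Let $g(I)$ be the largest $g_r$ among the resonances used, with $g(I)=0$ if there are none. Let $w=w(I)$ be the mean of $\gamma'$ on $I$. By (2.6) and (2.7), $c\le|w|\le C$.

We first freeze the norm. Let $x_0$ be the initial point of $\gamma|_I$, and set $L_0=L(x_0,\cdot)$ and $p_0=p(x_0,w)$. Choose a bounded symmetric matrix $M$ with $Mw=\partial_xL(x_0,w)$. For bounded $v$, Lemma 2.1 gives
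$$L(x,v)=L_0(v)+\langle M(x-x_0),v\rangle+O\big(|x-x_0|\,(|x-x_0|+|v-w|)^\theta\big).$$
The middle term is an exact differential. Hence there is a number $B_I$ such that every competitor satisfies
$$
\int_IL(\zeta,\zeta')=B_I+\int_IL_0(\zeta')+O\Big(\ell^2\Big(\ell+\frac1\ell\int_I|\zeta'-w|\Big)^\theta\Big). \tag{2.8}
$$

**Lemma 2.7.** *The following estimates hold.*

1. $\frac1\ell\int_I|\gamma'-w|\le C\big(\ell+\sqrt{g(I)}\big)^\theta$.
2. *If $g(I)>0$, then $|w_1|\le C\big(\ell+\sqrt{g(I)}\big)^\theta$.*
3. *If $g(I)=0$, then $\gamma$ is $C^{1,\theta}$ on $I$ and $|\gamma'-w|\le C\ell^\theta$ there.*

*Proof.* Put $m=2/\theta$ and
$$\omega^m=\frac1\ell\int_I|\gamma'-w|^m,\qquad \Lambda=\frac1\ell\int_I\big(L(\gamma,\gamma')-1\big).$$
Apply (2.7) to the chord, and (2.8) to both the chord and $\gamma$. This gives
$$\frac1\ell\int_I\big(L_0(\gamma')-\langle p_0,\gamma'\rangle\big)\le\Lambda+C\ell(\ell+\omega)^\theta .$$
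By (2.1), the left-hand side controls the mean of $|\gamma'/L_0(\gamma')-w/L_0(w)|^m$. By (2.6), the mean of $|L_0(\gamma')-1|^m$ is at most $C(\ell^m+\Lambda)$. Therefore
$$(\ell+\omega)^m\le C\Lambda+C\ell(\ell+\omega)^\theta. \tag{2.9}$$
Set $\vartheta=1/(m-\theta)$. Then $\vartheta\le\theta$, and $\vartheta\to1$ as $\theta\to1$. Since $\Lambda\le Cg(I)$, inequality (2.9) proves item 1 with exponent $\vartheta$.

For the other items we use a dyadic iteration of Campanato type. If $g(I)=0$, then (2.9) gives $\omega(J)\le C|J|^\vartheta$ on every subinterval $J$. The mean velocity on either half of $J$ differs from $w(J)$ by at most $2\omega(J)$. Summing over dyadic subdivisions gives $|\gamma'-w(J)|\le C|J|^\vartheta$ almost everywhere on $J$. This proves item 3.

Finally, suppose that $|w_1|\ge C_1(\ell+\sqrt{g(I)})^\vartheta$ with $C_1$ large. Let $J\subset I$ satisfy $|w_1(J)|\ge|w_1|/2$. Only times where $R'=0$ contribute to $\Lambda(J)$, so
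$$\Lambda(J)\le Cg(I)\,|w_1|^{-m}\,\omega(J)^m\le CC_1^{-m}\omega(J)^m.$$
This term can be absorbed in (2.9), and again $\omega(J)\le C|J|^\vartheta$. By induction, every dyadic subinterval satisfies $|w(J)-w|\le C\ell^\vartheta\le|w_1|/2$. Thus $R'\neq0$ almost everywhere on $I$, and $g(I)=0$. This proves item 2. ∎

**Lemma 2.8.** *Let $I=[s_0,s_1]$, let $r>0$ be rational, and set $D=|R(s_0)-r|+|R(s_1)-r|$. Then*
$$\sqrt{g_r}\le C\big(\ell+\sqrt{g(I)}+D/\ell\big)^\theta .$$

*Proof.* We may assume that $D\le\ell$. Modify the first coordinate of the chord so that it equals $r$ on the middle third of $I$ and is affine on each of the other thirds. The resulting competitor satisfies $|\zeta'-w|\le CD/\ell$. Hence
$$\int_IL_0(\zeta')\le\ell L_0(w)+CD^2/\ell\le\int_IL_0(\gamma')+CD^2/\ell .$$
Put $y=\ell+\sqrt{g(I)}+D/\ell$. By (2.6), (2.8) and Lemma 2.7(1), the $L$-length of $\zeta$ is at most $\ell+C\ell y^{1+\theta^2}$. The middle third saves at least $cg_r\ell$ in (2.7). Thus $g_r\le Cy^{1+\theta^2}$. ∎

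**Lemma 2.9 (rational frequencies).** *For every rational $r>0$ there is $\delta_r>0$, independent of $\gamma$, with the following property. Suppose that $|I|\le\delta_r$ and $\min_I|R-r|\le\delta_r|I|$. Then $\{s\in I\mid R(s)=r\}$ is an interval, possibly empty or reduced to a point. On the closure of each component of its complement in $I$, the curve $\gamma$ is $C^1$ and $|R'|\ge\delta_r$.*

*Proof.* Let $J$ be the closure of a component of $\{s\in I\mid R(s)\neq r\}$. Either $J=I$, or $R=r$ at an endpoint of $J$. In both cases $\min_J|R-r|\le\delta_r|J|$.

On $J$ the resonance $r$ is not used, and $|R-r|\le C\delta_r$. So $g(J)$ is arbitrarily small when $\delta_r$ is small. Moreover,
$$\frac D{|J|}\le2\delta_r+2|w_1(J)|+\frac2{|J|}\int_J|\gamma'-w(J)|.$$
Lemmas 2.7(1) and 2.8 therefore give $|w_1(J)|\ge c_r>0$, with $c_r$ independent of small $\delta_r$. Lemma 2.7(2) forces $g(J)=0$, and Lemma 2.7(3) gives $|R'|\ge c_r/2$ on $J$. In particular, $R$ cannot equal $r$ at both ends of $J$. ∎

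**Proposition 2.10 (irrational frequencies).** *If $R(s_0)$ is irrational, then no resonance is used near $s_0$, the curve $\gamma$ is $C^1$ near $s_0$, and $R'(s_0)\ne0$.*

*Proof.* By time reversal and Lemma 2.7(3), it suffices to argue to the right of $s_0$. Take $s_0=0$ and put $\rho=R(0)$. We use two facts about continued fractions [11]. A convergent $r$ of $\rho$ with denominator $q$ satisfies $|\rho-r|<1/(qq^+)$, where $q^+\ge q$ is the next denominator. Every fraction satisfying $|\rho-r|<1/(2q^2)$ is a convergent.

Suppose first that $g([0,\ell])=0$ for some $\ell>0$. Then $\gamma$ is $C^{1,\theta}$ there. If $R'(0)=0$, apply Lemma 2.8 to a convergent of large denominator $q$, on the interval $[0,1/q]$. We get $q^{-3/4}\le Cq^{-\theta^2}$, which is false for $\theta$ close to $1$. Hence $R'(0)\neq0$.

It remains to exclude the case where $g([0,\ell])>0$ for every $\ell>0$. Let $q(\ell)$ be the smallest denominator used on $[0,\ell]$. This function is nonincreasing, and it tends to infinity as $\ell\to0$. Lemmas 2.7 and 2.8 give
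$$\sup_{[0,\ell]}|R-\rho|\le C\ell\big(\ell+q(\ell)^{-3/4}\big)^\theta \tag{2.10}$$
and, for every rational $r>0$,
$$\sqrt{g_r}\le C\big(\ell+q(\ell)^{-3/4}+|\rho-r|/\ell\big)^\theta. \tag{2.11}$$

*Step 1: the scaling law.* We prove that, as $\ell\to0$,
$$q(\ell)=\ell^{-4/5+o(1)},\qquad g([0,\ell])=\ell^{6/5+o(1)}. \tag{2.12}$$
Fix $\beta\in(0,1/8)$, and take $\theta$ close enough to $1$ in terms of $\beta$. Let $r$ be a convergent with large denominator $q$. Set
$$\delta=|\rho-r|,\qquad Q=q^{1+\beta},\qquad \ell=\delta Q^{3/4}.$$
Then $\ell\le q^{-5/4+\beta}\le Q^{-1}$. If $q(\ell)>Q$, then (2.11) would give $q^{-3/4}\le CQ^{-3\theta/4}$, which is false. Therefore
$$q(q^{-5/4+\beta})\le q(\ell)\le q^{1+\beta}. \tag{2.13}$$

Let $t\in(0,\ell]$ be the infimum of the times at which $q(\cdot)\le Q$. A resonance used on $[0,t]$ is already used on a shorter initial interval, so $q(t)>Q$. By continuity of $R$, the number $r_1=R(t)$ is rational with denominator at most $Q$. Inequalities (2.10) and (2.11), applied at time $t$ to $r_1$, give
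$$Q^{-3/4}\le C\big(t+q(t)^{-3/4}\big)^{\theta^2}.$$
Since $t\le Q^{-1}$, it follows that $q(t)\le Q^{1+\beta}$.

Let $r_2$ be used on $[0,t]$ and have denominator $q(t)$. Then $r_2\neq r_1$, and (2.10) yields
$$Q^{-2-\beta}\le|r_1-r_2|\le C\ell Q^{-3\theta/4}\le\delta Q^\beta .$$
Hence $\delta\ge q^{-2(1+\beta)^2}$ for all convergents of large denominator. Since $\beta$ is arbitrary, $\rho$ has exponent $2$ and $q^+=q^{1+o(1)}$.

We can now interpolate between convergents in (2.13), using the monotonicity of $q(\cdot)$. This gives $q(\ell)\le\ell^{-4/5+o(1)}$ for all small $\ell$. Conversely, $R$ takes on $[0,\ell]$ a rational value with denominator $q(\ell)$. So (2.10) gives
$$q(\ell)^{-2-o(1)}\le\ell\,q(\ell)^{-3/4+o(1)} .$$
This proves (2.12).

*Step 2: rearrangement.* Take $I=[0,\ell]$ with $\ell$ small, and keep the notation $w,x_0,p_0,L_0$. Put
$$g=g(I),\qquad \ell_1=\ell^{21/20}.$$
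For each $r$ used on $I$, let $x^r$ be the orthogonal projection of $x_0$ on $\{x_1=r\}$. Choose $r_*$ maximizing $G_r(x^r,p_0)$ among these resonances, and call the maximum $G_*$. Lemma 2.2 gives $cg\le G_*\le Cg$.

By (2.12), $g([0,\ell_1])=o(g)$. So $r_*$ is not used on $[0,\ell_1]$, and there is $t_*\in[\ell_1,\ell]$ with $R(t_*)=r_*$. Define
$$\Pi=\{s\in[\ell_1,\ell]\mid R(s)\in\mathbb Q\},\qquad J_1=[\ell_1,t_*]\setminus\Pi,\qquad J_2=[t_*,\ell]\setminus\Pi.$$
Let $\tilde w=w([0,\ell_1])$ and $\alpha=\tilde w_1$. By Lemma 2.7(2), $|\alpha|\le\ell_1^{3/5+o(1)}$.

Let $\zeta$ be the polygon starting from $x_0$ with the following successive sides. Sides of zero duration are omitted.

| Side | Velocity | Duration |
|---|---|---|
| 1 | $\tilde w+\alpha e_1$ | $\ell_1/2$ |
| 2 | mean of $\gamma'$ on $J_1$ | measure of $J_1$ |
| 3 | $\tilde w-\alpha e_1$ | $\ell_1/2$ |
| 4 | mean of $\gamma'$ on $\Pi$ | measure of $\Pi$ |
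| 5 | mean of $\gamma'$ on $J_2$ | measure of $J_2$ |

This is a competitor. Since $R'=0$ almost everywhere on $\Pi$, sides 3 and 4 lie in $\{x_1=r_*\}$. Thus $\zeta$ performs on the best resonance all the motion that $\gamma$ makes on $\Pi$, and stays there for an additional time $\ell_1/2$.

By Lemma 2.7(1) and Jensen's inequality, both $\int_I|\gamma'-w|$ and $\int_I|\zeta'-w|$ are at most $\ell^{8/5+o(1)}$. Convexity and the $C^{1,1}$ regularity of $L_0$ give
$$\int_IL_0(\zeta')\le\int_IL_0(\gamma')+C\alpha^2\ell_1.$$
Hence, by (2.8),
$$\int_IL(\zeta,\zeta')\le\int_IL(\gamma,\gamma')+\ell_1^{11/5+o(1)}+\ell^{13/5+o(1)}. \tag{2.14}$$

Let $r$ be used on $I$, so that its denominator is at least $q(\ell)$. If $x_1=r$, $|x-x_0|\le C\ell$ and $0<|v|\le C$, then (2.2) and (2.12) give
$$|G_r(x,p(x,v))-G_r(x^r,p_0)|\le Cg\big(\ell^{1/10+o(1)}+|v-w|\big). \tag{2.15}$$
Together with (2.6), this implies
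$$\int_IL(\gamma,\gamma')\le\ell+G_*|\Pi|+\ell_1^{11/5+o(1)}+\ell^{23/10+o(1)}. \tag{2.16}$$

The bounds on $\gamma'-w$ and $\zeta'-w$ also give $\int_I|L(\zeta,\zeta')-1|\le\ell^{8/5+o(1)}$. Apply (2.15) on sides 3 and 4, and note that $q(\ell)^{-7/4}=\ell^{7/5+o(1)}$. We obtain
$$\int_I\Gamma(\zeta,\zeta')L(\zeta,\zeta')\ge G_*\big(|\Pi|+\ell_1/2\big)-\ell^{23/10+o(1)}. \tag{2.17}$$

Insert (2.14), (2.16) and (2.17) into (2.7). Since $\ell_1^{11/5}=\ell^{231/100}$, we get $G_*\ell_1\le\ell^{23/10+o(1)}$. But (2.12) gives $G_*\ell_1=\ell^{9/4+o(1)}$, and $9/4<23/10$. This contradiction proves the proposition. ∎

*End of the proof of Theorem 1.3.* Lemma 2.9, Proposition 2.10 and the compactness of $[0,T]$ split $\gamma$ into finitely many arcs. On each of them, either $R$ is a rational constant, or $\gamma$ is $C^1$ with $R'\neq0$. Two adjacent arcs of the latter kind merge into one, by Lemma 2.7(3). Such an arc is time-minimal for the averaged system, by (2.4), (2.6) and the inequality $d\le\bar d$. The speed bound on locked arcs is contained in (2.6).

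It remains to prove that the constants are uniform. Otherwise there are optimal limits $\gamma^j:[0,T_j]\to K$, with $T_j\ge T_0$, for which the conclusion fails with $N=j$ and $c=1/j$. Their durations and speeds are bounded. After extraction they converge to a curve $\gamma:[0,T]\to K$, which is an optimal limit by a diagonal argument.

Fix $s_0\in[0,T]$ and a small $\ell>0$, and set $I_j=[s_0-\ell,s_0+\ell]\cap[0,T_j]$.

- If $\gamma_1(s_0)=r$ is rational, then Lemma 2.9 applies to $\gamma^j$ on $I_j$ for large $j$. There are at most three arcs, the only possible locked value is $r$, and the other slopes are at least $\delta_r$ in absolute value.
- If $\gamma_1(s_0)$ is irrational, then $\gamma_1'(s_0)\ne0$. For small $\ell$ and large $j$, the mean slope of $\gamma_1^j$ on $I_j$ is at least $|\gamma_1'(s_0)|/2$ in absolute value, while $g(I_j)$ is arbitrarily small. By Lemma 2.7, $\gamma^j$ is transverse on $I_j$, with absolute slope at least $|\gamma_1'(s_0)|/4$.

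A finite covering of $[0,T]$ gives constants $N$ and $c$ valid for all large $j$. This is a contradiction. ∎

*Proof of Corollary 1.4.* Choose a limit $d$ with $d(x,y)=\limsup d_\eta(x,y)$. We know that $d\le\bar d$. Suppose that equality holds at $(x,y)$. Then $\bar\gamma$ satisfies (2.4). Concatenating almost optimal trajectories between the points of finer and finer subdivisions shows that $\bar\gamma$ is an optimal limit. It has no locked arc, because $L(\bar\gamma,\bar\gamma')\le1$. By Theorem 1.3 it is therefore a single transverse arc.

The strict inequality persists for nearby endpoints, since $\bar d$ is continuous and, by Lemma 2.3, so is $\limsup d_\eta$. ∎

### 2.3. Proof of Theorem 1.5

Now $\varepsilon>0$ is fixed, and all averages and limits refer to $b_\varepsilon$. Lemmas 2.3–2.5 and inequality (2.5) remain valid. In Lemma 2.4 one simply takes $b^\pm$ uniformly close to the continuous function $b_\varepsilon(x,\cdot)$. Since $b_\varepsilon\ge b_0$, the function $\bar H^2$ is still strongly convex in $p$. Straightening the boundary of the shadow shows that $\bar H$ is smooth near $(x_*,p_*)$. Thus $L$ is smooth near $(x_*,\bar\gamma'(0))$.

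Put $\kappa=a+3/2$. The condition $a<7/6$ is equivalent to $\kappa<8/3$.

**Lemma 2.11.** *Near $(x_*,p_*)$ we have $|E_r|\le Cq^{-\kappa}$. If $\kappa<8/3$, then*
$$L_d(x,v)\le(1-cq^{-\kappa})L(x,v)$$
*for large $q$ and for all $(x,v)$ near $(x_*,\bar\gamma'(0))$ with $x_1=r$ and $v_1=0$.*

*Proof.* We have
$$\hat E_j=-\frac1{4\pi^2}\int_{\mathbb T^2}\chi(-\Phi/\varepsilon)\,h\,e^{-ij\psi}d\varphi,$$
and $h$ is now smooth. Use a partition of unity, and integrate first along the level lines of $\varphi_1-r\varphi_2$. Away from the grazing points, either the integrand is smooth or $(\varphi_1-r\varphi_2,\Phi)$ are local coordinates. In both cases the result is a smooth function, whose contribution decays rapidly in $jq$.

Near a grazing point, (H₄) and the Morse lemma provide coordinates $(y,z)$, with $y=\sigma_\nu(\varphi_1-r\varphi_2-\mathrm{const})$, in which $-\Phi$ is a positive smooth multiple of $y-z^2$. Integration in $z$ gives $y_+^{a+1/2}f_\nu(y)$, where $f_\nu$ is smooth and $f_\nu(0)$ is a positive multiple of $h_\nu$. Taking the Fourier transform, we obtain
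$$\hat E_j=-(jq)^{-\kappa}\sum_\nu c_\nu h_\nu\,e^{-ij\psi_\nu-i\sigma_\nu\pi\kappa/2}+O\big((jq)^{-\kappa-1}\big),\qquad c_\nu>0 .$$
This proves the upper bound. It also shows that replacing $p$ by $\tilde p$ changes $E_r$ by at most $Cq^{-\kappa}(|p-\tilde p|+1/q)$.

For $3/2<\kappa<8/3$ we have $-\cos(\pi\kappa/2)>0$. The pigeonhole argument of Lemma 2.2 then gives $G_r\ge cq^{-\kappa}$. We conclude as in the first part of the proof of Proposition 2.6. Covectors $\tilde p$ far from $p_*$ cause no difficulty: for them $\langle\tilde p,v\rangle\le1-c$, while $E_r\to0$ uniformly as $q\to\infty$. ∎

*The case $\kappa<8/3$.* Fix a small $\tau>0$. Take a rational $r$ with $|\rho-r|\le q^{-2}$ and $q$ large. Set $\ell=\delta q^{-\kappa/2}$, with $\delta>0$ small. Define $\xi=r-\bar\gamma_1$ on $[-\ell,\ell]$, and extend $\xi$ affinely on each side so that $\xi(\pm\tau)=0$.

The first variation of the $L$-length vanishes at $\bar\gamma$. Hence the length of $\bar\gamma+\xi e_1$ is at most
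$$2\tau+C\int_{-\tau}^{\tau}(\xi^2+\xi'^2)\le2\tau+C(\ell^3+q^{-4}).$$
Its middle part lies on the resonance. Lemma 2.11 therefore gives, for every limit $d$,
$$d(\bar\gamma(-\tau),\bar\gamma(\tau))\le2\tau-(c\delta-C\delta^3)q^{-3\kappa/2}+Cq^{-4}.$$
Since $3\kappa/2<4$, the right-hand side is less than $2\tau$ for small $\delta$ and large $q$. This proves item 1.

*The case $\kappa>8/3$.* Here the constants do not depend on $\tau$. Let $\Delta(x)$ be the distance from $x$ to a fixed short arc of $\bar\gamma$ through $x_*$. Near $x_*$, the function $\Delta^2$ is smooth and vanishes to second order on the arc. The method of characteristics thus gives a smooth function $W$ near $x_*$ such that
$$\bar H(x,\nabla W(x))=1-\Delta(x)^2,\qquad \nabla W(\bar\gamma)=\bar p.$$
The curve $\bar\gamma$ is an integral curve of $Y(x)=\partial_p\bar H(x,\nabla W(x))$. Since $\bar\gamma_1''(0)\neq0$,
$$\Delta(x)^2+Y_1(x)^2\ge c|x-x_*|^2. \tag{2.18}$$

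Asymptotically optimal trajectories from $\bar\gamma(-\tau)$ to $\bar\gamma(\tau)$ have duration at most $2\tau+o(1)$, so they stay within $C\tau$ of $x_*$. Let $\gamma:[0,T]\to X$, with $T\le2\tau$, be any subsequential limit. Set
$$\mathcal E=\Delta(\gamma)^2+|\gamma'-Y(\gamma)|^2.$$
Let $k(s)=q^{-\kappa}$ if $\gamma_1(s)$ is rational with denominator $q$, and $k(s)=0$ otherwise.

Apply (2.5) with $p=\nabla W(\gamma)+\delta(\gamma'-Y(\gamma))$, for a small fixed $\delta>0$. Taylor's formula gives
$$\frac d{ds}W(\gamma)\le1-2c_1\mathcal E+C_1k.$$
Let $Z=\{s\mid c_1\mathcal E(s)<C_1k(s)\}$. Since $W$ increases by $2\tau$ along $\gamma$,
$$2\tau-T+c_1\int_0^T\mathcal E\le C_1\int_Zk. \tag{2.19}$$

Suppose that $Z$ has positive measure. Let $g=q^{-\kappa}$ be the essential maximum of $k$ on $Z$, attained on a resonance $r$. Almost everywhere on $Z$ we have $\gamma_1'=0$, so (2.18) gives $|\gamma-x_*|\le C\sqrt g$. By (2.4), the times at which this inequality holds lie in an interval of length $C\sqrt g$. Hence (2.19) gives $\int\mathcal E\le Cg^{3/2}$. By Gronwall's lemma,
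$$\sup_s|\gamma(s)-\bar\gamma(s-\tau)|\le Cg^{3/4}.$$

Choose such a time $s\in Z$ with $\gamma_1(s)=r$. Then $|s-\tau|\le C\sqrt g$, and therefore
$$|r-\rho|\le Cg^{3/4}+Cg\le Cq^{-3\kappa/4}.$$
Since $3\kappa/4>2$ and $\rho$ has exponent $2$, only finitely many rationals satisfy this inequality. For small $\tau$, none of them lies within $C\tau$ of $\rho$. This is a contradiction.

Thus $Z$ is negligible, and (2.19) gives $T=2\tau$ and $\mathcal E=0$. Hence $\gamma=\bar\gamma(\cdot-\tau)$, which proves item 2. ∎

## 3. Application to the minimal time low-thrust orbit transfer with eclipse constraint

### 3.1. Problem statement

Consider a satellite of constant mass, with position $\mathbf q\in\mathbb R^3$, governed by
$$\ddot{\mathbf q}=-\mu\frac{\mathbf q}{|\mathbf q|^3}+\eta\,b\,u,\qquad|u|\le1 .$$
The unit of time is chosen so that one year lasts $2\pi$. The shadow is a half-cylinder whose radius is the Earth's radius $r_E$. Its axis has direction $\mathbf s(\varphi_2)$ and rotates uniformly in the ecliptic. Thus we may take
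$$\Phi=\frac{\sqrt{|\mathbf q|^2-r_E^2}-\langle\mathbf q,\mathbf s\rangle}{|\mathbf q|}.$$
This is the three-dimensional, constant mass version of the model of [8]. The inclination is what produces grazing here, and we make no claim about the coplanar model.

We use the coordinates $x=(x_1,e_x,e_y,\iota,\Omega)$. Here $x_1$ is the mean motion, $(e_x,e_y)$ is the eccentricity vector measured from the ascending node, $\iota$ is the inclination to the ecliptic, and $\Omega$ is the longitude of the node. The angle $\varphi_1$ is the mean argument of latitude. Near a circular orbit with $\sin\iota\neq0$, the Gauss equations have the form (1.1).

### 3.2. Verification of the assumptions

For a circular orbit of radius $r_0>r_E$, define $\alpha\in(0,\pi/2)$ by $\sin\alpha=r_E/r_0$.

**Proposition 3.1.** *Assumptions* (H₁)–(H₄) *hold in a neighborhood of every circular orbit satisfying*
$$x_1>1,\qquad 1+|\cos\iota|<2\cos\alpha,\qquad x_1\cos\iota\neq1. \tag{3.1}$$

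*Proof.* In this proof, primes denote derivatives in $\varphi_1$. At the circular orbit, the Gauss equations give, up to a positive constant factor,
$$z=A^\top p=(f,\ 2f'+c_0,\ k),$$
where
$$f=p_2\sin\varphi_1-p_3\cos\varphi_1,\qquad c_0=-3x_1p_1,\qquad k=p_4\cos\varphi_1+\frac{p_5}{\sin\iota}\sin\varphi_1 .$$
Assumptions (H₁), (H₃) and (H₄) are open conditions, so we check them at this orbit only.

*Assumption* (H₁). If $z$ and $z'$ vanish at the same angle, then $f\equiv k\equiv0$ and $c_0=0$. Hence $p=0$.

*Assumption* (H₂). We argue at any nearby $x$. With the notation of Lemma 2.1, let
$$\mathcal B=\int_{\mathbb T}\big(|\tilde z|-\langle\tilde z,\hat z\rangle\big),\qquad J=\int_{\mathbb T}\langle\tilde z',\hat z\rangle.$$
The inequality $1-\cos\ge\frac12\sin^2$ gives $\mathcal B\ge c\int|z\wedge\tilde z|^2$. For every shift $t$, we also have
$$\mathcal B\ge\int_{\mathbb T}\langle\tilde z(\cdot+t)-\tilde z,\hat z\rangle\ge tJ-Ct^2.$$
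Optimizing in $t$ yields
$$\mathcal B\ge c\Big(\int_{\mathbb T}|z\wedge\tilde z|^2+J^2\Big).$$
The bracket is a quadratic form in $\tilde p$. It is continuous in $(x,p)$ and does not change when a multiple of $p$ is added to $\tilde p$. It therefore suffices to show that it is positive at the circular orbit when $p$ and $\tilde p$ are independent.

Suppose that $z\wedge\tilde z\equiv0$. The first minor is
$$2(f\tilde f'-\tilde ff')+(\tilde c_0f-c_0\tilde f).$$
It is the sum of a constant and a first harmonic, so both terms vanish. If $f\not\equiv0$, then $\tilde f$ is a multiple of $f$. After subtracting a multiple of $p$ from $\tilde p$, we have $\tilde f=0$. The minors then give $\tilde c_0=0$ and $\tilde k=0$, contradicting independence.

Thus $f=0$, and likewise $\tilde f=0$. The last minor gives $c_0\tilde k=\tilde c_0k$, so independence forces $c_0=\tilde c_0=0$. Then $k$ and $\tilde k$ are independent first harmonics, and $J=\int\tilde k'\operatorname{sgn}k\neq0$.

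*Assumption* (H₃). For fixed $\varphi_1$, the set of $\varphi_2$ where $\Phi\le0$ lies in a closed arc shorter than a half-circle. Such an arc contains no orbit of the nontrivial rotation by $2\pi/x_1$.

*Assumption* (H₄). Put $\lambda=\varphi_2-\Omega$. Then
$$
\begin{aligned}
\Phi&=\cos\alpha-\cos\varphi_1\cos\lambda-\cos\iota\,\sin\varphi_1\sin\lambda\\
&=\cos\alpha-\cos^2\tfrac\iota2\,\cos(\varphi_1-\lambda)-\sin^2\tfrac\iota2\,\cos(\varphi_1+\lambda).
\end{aligned}
$$
By (3.1), both $\cos(\varphi_1-\lambda)$ and $\cos(\varphi_1+\lambda)$ are positive on $\{\Phi\le0\}$. The Hessian of $\Phi$ in $\varphi$ is therefore positive definite there, which gives $\mathcal D^2\Phi>0$. At the critical points in this set, $\Phi=\cos\alpha-1<0$, so $\partial_\varphi\Phi\ne0$ on $\{\Phi=0\}$.

The component of the shadow around $(\varphi_1,\lambda)=(0,0)$ is a centrally symmetric convex oval. It has two opposite grazing points, with $\varphi_1=\pm\varphi_*$. If $\cos\varphi_1=0$, then $\Phi\ge\cos\alpha-|\cos\iota|>0$. If $\sin\varphi_1=0$ and $\Phi=0$, then
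$$|\mathcal D\Phi|=|1-x_1\cos\iota|\sin\alpha\ne0.$$
Hence $\varphi_*\notin\frac\pi2\mathbb Z$. A first harmonic vanishing at both $\varphi_*$ and $-\varphi_*$ is then identically zero. So $z(\varphi_*)=z(-\varphi_*)=0$ implies $p=0$, which is the spanning condition. ∎

### 3.3. Transfers near the geostationary orbit

For the geostationary orbit,
$$x_1\approx366,\qquad \cos\iota\approx0.917,\qquad \cos\alpha\approx0.988,$$
so (3.1) holds. The slow speed is bounded, so by Lemma 2.3 almost optimal transfers between orbits sufficiently close to this one stay in a compact subset of $X$. The constraint $x\in X$ is then inactive. For the same reason, averaged minimizers between such orbits exist and stay in $X$. Theorem 1.3 and Corollary 1.4 now give the following.

**Corollary 3.2.** *The geostationary orbit, and more generally every circular orbit satisfying* (3.1)*, has a neighborhood $U$ with the following properties.*

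1. *For every $\delta>0$ there is a finite set of semimajor axes, each corresponding to a period commensurable with the year, with the following property. Along every optimal limit joining $x,y\in U$ with $|x-y|\ge\delta$, the semimajor axis is piecewise strictly monotone or constant. Its constant values and its interior local extrema all belong to this finite set.*
2. *If two distinct orbits $x,y\in U$ have the same semimajor axis, then every optimal limit joining them contains a locked arc. Moreover, the minimal physical transfer time $t_f(\eta)$ satisfies*
$$\limsup_{\eta\to0}\eta\,t_f(\eta)<\bar d(x,y).$$

These statements are asymptotic and concern transfers lasting many eclipse seasons. We do not estimate the size of the effect at a given thrust.
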